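# The Price of Removing Loss Discrepancy Under Feature Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Khani and Liang (2020) showed that least squares gives groups unequal losses when features are noisy, even with infinite data and the same noise for everyone. We ask whether any predictor can avoid this, and at what cost. Under Gaussian noise, we prove that a deterministic predictor can equalize both residual and squared error across all groups only if the target is affine, and then only by treating the noisy features as exact. Our main result determines, with sharp constants, the smallest error at which the squared-error discrepancy can be held below $\varepsilon$. It covers all measurable predictors, all polynomial targets, and both Gaussian and bounded populations. In the Gaussian linear model, the entire benefit of denoising is lost at the rate $1/\log(1/\varepsilon)$. For every nonlinear polynomial, and even for a single ReLU, the error diverges. For Lipschitz targets it can be exponential in $1/\varepsilon$. Group information does not help unless one accepts counterfactual loss discrepancy.

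## 1 Introduction

When a model performs worse on one group, the usual suspects are scarce data, biased labels, or poorer measurements for that group. Khani and Liang (2020) identified a cause that involves none of these. Suppose the target is a function of latent features $z$, and we observe $x=z+u$ with the same noise for everyone. Least squares shrinks toward the population mean, so groups with different distributions receive different losses. This is *statistical loss discrepancy* (SLD). Adding the group as a feature reduces SLD, but then people with the same $z$ are treated differently. This is *counterfactual loss discrepancy* (CLD).

Is the discrepancy caused by the noise, or by least squares? Their analysis concerns one linear predictor and a linear target, and they leave the removal of these restrictions open. A better predictor might conceivably keep its accuracy and avoid both kinds of discrepancy.

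We have two main results. The first is a rigidity theorem for arbitrary targets (Theorem 1). Under Gaussian noise, exact parity of residuals and squared errors across all groups forces the target to be affine and forces the predictor to ignore the noise.

The second gives the asymptotically exact price of approximate parity (Theorem 2). For example, take $y=\beta^\top z+\alpha$ with Gaussian features and noise, and let $\Lambda=(\Sigma_z+\Sigma_u)^{-1}\Sigma_u$. The smallest squared error compatible with discrepancy $\varepsilon$ is

$$
\beta^\top\Sigma_u\beta-\frac{\pi^2+o(1)}{2\log(1/\varepsilon)}\;\beta^\top\Sigma_u\Big(\Lambda+\frac{\Lambda^2}{3}+\frac{\Lambda^3}{5}+\cdots\Big)\beta .
$$

The first term is the error of not denoising at all. For a polynomial target of degree $k\ge2$, the price is asymptotic to an explicit constant times $\log^{k-1}(1/\varepsilon)$.

The upper bounds use a single predictor that never sees the group and works for every way of forming groups. The lower bounds hold even for one pair of groups known to the predictor. Section 5 treats other noise distributions and less regular targets. It also gives two Gaussian groups for which halving the discrepancy multiplies the error by an arbitrarily large factor.

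## 2 Setup

An individual has latent features $z\in\mathbb R^d$, drawn from a population $P$ with density $p$, and a group $g\in\{0,1\}$. The target is $y=f(z)$, with $\mathbb Ey^2<\infty$. We observe $x=z+u$, where $u$ is independent of $(z,g)$. Except in Proposition 2, $u\sim\mathcal N(0,\Sigma_u)$ with $\Sigma_u\succ0$.

Fix a group share $\rho\in(0,1)$ and put $\rho_0=\min(\rho,1-\rho)$. A *split* is a choice of $\mathbb P[g=1\mid z]$ with $\mathbb P[g=1]=\rho$.

A *predictor* is any measurable function $\hat y=h(x,g)$ with $\mathbb E\,h(x,j)^2<\infty$ for $j=0,1$. It is *group-blind* if it does not depend on $g$. We work with infinite data, so $h$ may depend on $P$, $f$ and the noise distribution.

### 2.1 Loss Discrepancy Notions

We use the two losses and two discrepancies of Khani and Liang. The losses are the residual $y-\hat y$ and the squared error $(y-\hat y)^2$.

**Definition 1 (SLD and CLD).** For a loss $\ell$, let $R_j(z)=\mathbb E[\ell(h(z+u,j),y)\mid z]$. Then

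$$
\mathrm{SLD}=\big|\mathbb E[R_1\mid g=1]-\mathbb E[R_0\mid g=0]\big|,\qquad \mathrm{CLD}=\mathbb E|R_1-R_0|.
$$

The loss is squared error unless stated otherwise, and $\mathrm{Err}=\mathbb E(y-\hat y)^2$. A group-blind predictor has $\mathrm{CLD}=0$, and we write $R=R_0=R_1$.

**Definition 2 (Price of parity).**

$$
\begin{aligned}
V_{\rm all}(\varepsilon)&=\inf\{\mathrm{Err}: h\text{ is group-blind and }\mathrm{SLD}\le\varepsilon\text{ for every split}\},\\
V_{\rm one}(\varepsilon)&=\sup_{\text{splits}}\ \inf\{\mathrm{Err}: \mathrm{SLD}+\mathrm{CLD}\le\varepsilon\text{ for that split}\}.
\end{aligned}
$$

The first quantity describes a designer who does not know the groups. The second describes a designer who knows them and may use $g$. Clearly $V_{\rm one}\le V_{\rm all}$. We prove lower bounds for $V_{\rm one}$ and upper bounds for $V_{\rm all}$. We therefore write $V$ in statements that hold for both.

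## 3 Feature Noise

For $f(z)=\beta^\top z+\alpha$, the *plug-in* predictor $f(x)$ has residual $-\beta^\top u$ for everyone. It has no discrepancy, and its error is $\beta^\top\Sigma_u\beta$. Least squares reduces this error by $\beta^\top\Sigma_u\Lambda\beta$. We call the improvement over the plug-in the *gain*.

Linear predictors lose their gain quickly under a parity constraint. Let $y=z$, with $z$ and $u$ standard normal. The predictor $(1-a)x$ has $R(z)=(1-a)^2+a^2z^2$. Its gain is at most $2a$, and its worst SLD is of order $a^2$. At discrepancy $\varepsilon$ it therefore gains $O(\sqrt\varepsilon)$. Nonlinear predictors will do much better.

What limits them is that parity controls *signed* averages of the loss. If two groups $P_0,P_1$ have the same average loss, then so does $\nu=P_1+t(P_1-P_0)$ for every $t$. For large $t$, $\nu$ is not a probability distribution. After noise is added, however, it can still have a nonnegative density, and that density can be far wider than the distribution of $x$. The predictor must then perform as well on this wide, fictitious population as on the real one. Our main task is to find exactly how wide it can be.

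## 4 CLD and SLD for Arbitrary Predictors

### 4.1 Exact Parity

The plug-in achieves exact parity for affine targets. For $y=z^2$ with unit noise, the predictor $x^2-1$ has mean residual zero for everyone, but its squared error is $4z^2+2$. Every non-affine target meets a similar obstruction. See Appendix A for the proof.

**Theorem 1.** *Let $f$ be any target. A group-blind predictor $h$ has zero SLD for both losses and every split if and only if, for some $\beta,\alpha,\alpha'$,*

$$
f(z)=\beta^\top z+\alpha\quad P\text{-a.e.},\qquad h(x)=\beta^\top x+\alpha'\quad\text{a.e.}
$$

*More generally, if $\operatorname{Var}h(z+u)$ equals a finite constant on a set of $z$ of positive Lebesgue measure, then $h$ is affine almost everywhere.*

No smoothness of $f$ or $h$ is assumed. If a predictor uses $g$ but has zero CLD for both losses, the theorem applies to each $h(\cdot,j)$.

The theorem concerns deterministic predictors, and it depends on the noise distribution. For Laplace noise with density $e^{-|u|}/2$, the variance of $\cos(\sqrt2(z+u))$ is $4/9$ for every $z$.

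### 4.2 The Price of Approximate Parity

We now constrain only the squared error, and only to precision $\varepsilon$. Put

$$
L=\log(1/\varepsilon),\qquad J(t)=\sqrt t\,\operatorname{artanh}\sqrt t=t+\frac{t^2}3+\frac{t^3}5+\cdots .
$$

We consider two kinds of population. Each has a positive definite matrix $A$ and a scale $m$.

- **Gaussian:** $z\sim\mathcal N(\mu,\Sigma_z)$ with $\Sigma_z\succ0$. Set $A=J(\Lambda)\Sigma_u^{-1}$ and $m^2=2L$.
- **Bounded:** $P$ has bounded support, and $p$ is bounded away from zero on some ball. Set $A=\Sigma_u^{-1}$ and $m^2=4L/\log L$.

Let $\mathcal E=\{X:X^\top AX\le1\}$. The following theorem is proved in Appendices B and C.

**Theorem 2.** *For a Gaussian or bounded population, the following hold as $\varepsilon\to0$.*

*(a) If $f(z)=\beta^\top z+\alpha$ with $\beta\neq0$, then*

$$
V(\varepsilon)=\beta^\top\Sigma_u\beta-\frac{\pi^2+o(1)}{m^2}\,\beta^\top\Sigma_uA\Sigma_u\beta .
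$$

*(b) If $f$ is a polynomial of degree $k\ge2$ with top homogeneous part $f_k$, then*

$$
V(\varepsilon)=(1+o(1))\,m^{2k-2}\max_{X\in\mathcal E}\nabla f_k(X)^\top\Sigma_u\nabla f_k(X).
$$

*(c) Let the population be bounded. Suppose $f$ agrees with affine functions $F_1,F_2$ of slopes $\beta_1\ne\beta_2$ on two respective balls where $p$ is bounded away from zero. Then*

$$
V(\varepsilon)\ge(1+o(1))\,\frac{m^2}{4}(\beta_1-\beta_2)^\top\Sigma_u(\beta_1-\beta_2),
$$

*with equality if $f=\max(F_1,F_2)$.*

*The lower bounds for bounded populations remain valid without the assumption of bounded support.*

Part (c) applies to every ReLU network that takes two different slopes on such balls. Table 1 summarizes the rates.

| Target | Population | Price $V(\varepsilon)$ |
|---|---|---|
| Affine | Gaussian | $\beta^\top\Sigma_u\beta-\frac{\pi^2+o(1)}{2L}\beta^\top\Sigma_uJ(\Lambda)\beta$ |
| Affine | Bounded | $\beta^\top\Sigma_u\beta\,\big(1-\frac{(\pi^2+o(1))\log L}{4L}\big)$ |
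| Degree $k\ge2$ | Gaussian | $\Theta(L^{k-1})$ |
| Degree $k\ge2$ | Bounded | $\Theta((L/\log L)^{k-1})$ |
| $\max(\beta^\top z,0)$ | Bounded, as in (c) | $(1+o(1))\,\beta^\top\Sigma_u\beta\,L/\log L$ |
| Worst 1-Lipschitz | Gaussian | $e^{\Theta(1/\varepsilon)}$ |

*Table 1. The price of parity, from Theorem 2 and Proposition 3.*

All three parts of the theorem come from one geometric fact. At precision $\varepsilon$, signed populations can imitate any smooth distribution inside the ellipsoid $m\mathcal E$ (Lemma 3). Smooth variation of the loss outside $m\mathcal E$ can be hidden from every split (Lemma 4). Parity thus requires the predictor to serve all of $m\mathcal E$, whether or not anyone in the population lives there. For bounded populations this ellipsoid does not depend on the population at all.

## 5 Persistence of Loss Discrepancy

The hard splits in Theorem 2 depend on $\varepsilon$, and the noise is Gaussian. We now show that the conflict persists in other settings. See Appendix D for the proofs.

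First, it already appears for two Gaussian groups and a constant-factor reduction in discrepancy. Let $y=z\in\mathbb R$ and $u\sim\mathcal N(0,1)$. Take equally large groups with latent distributions $P_0=\mathcal N(0,\tau^2)$ and $P_1=\mathcal N(0,2\tau^2)$. As $\tau\to0$, least squares has error $O(\tau^2)$ and SLD $(1+o(1))\tau^2$.

**Proposition 1.** *In this example, fix $\delta\in(0,1]$. Every predictor with $\mathrm{SLD}+2\,\mathrm{CLD}\le(1-\delta)\tau^2$ has $\mathrm{Err}\ge\delta^2/5-o(1)$ as $\tau\to0$.*

Second, the gain also vanishes for the general noise allowed by Khani and Liang.

**Proposition 2.** *Let $f(z)=\beta^\top z+\alpha$, and let $u$ be any noise with mean zero and finite covariance $\Sigma_u$. Then $V(\varepsilon)\to\beta^\top\Sigma_u\beta$ under either of these conditions:*

*(i) $p$ is bounded away from zero on every ball.*

*(ii) $p$ is bounded away from zero on some ball, and $u=u_1+u_2$, where $u_1$ is a nondegenerate centered Gaussian independent of $u_2$.*

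Third, less regular targets are far more expensive.

**Proposition 3.** *For a Gaussian population, there are $c,C>0$ such that, for all small $\varepsilon$,*

$$
e^{c/\varepsilon}\le\sup_{f\ 1\text{-Lipschitz}}V(\varepsilon)\le e^{C/\varepsilon}.
$$

This bears on feature replication, a remedy suggested by Khani and Liang. If $x$ averages $n$ independent measurements, the same proof shows that bounded error requires $n\gtrsim 1/(\varepsilon\log(1/\varepsilon))$ in the worst case. The plug-in reaches discrepancy $\varepsilon$ with $n=O(1/\varepsilon)$. No predictor based on the average saves more than a logarithmic factor in measurements.

## 6 Related Work and Discussion

The closest work is Khani and Liang (2020), whose model and discrepancy notions we use. They evaluate least squares, while we optimize over all predictors. The link between noisy signals and group-dependent predictions goes back to Phelps (1972).

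Kleinberg et al. (2017) and Chouldechova (2017) show that calibration conflicts with equal error rates. Chzhen and Schreuder (2022) quantify the cost of demographic parity in regression, a constraint that is costly even without noise. Loss parity is free without noise, so the prices here are due to noise alone.

Equalizing errors is known to be able to hurt every group, which motivates minimax fairness (Martinez et al., 2020; Diana et al., 2021). Liang et al. (2024) characterize the shape of the fairness–accuracy frontier for two given groups and binary decisions. Theorem 2 computes the worst-case size of the cost in the feature-noise model.

Guarantees over many groups are studied by Kearns et al. (2018), Hébert-Johnson et al. (2018) and Khani et al. (2019). Up to constants depending on $\rho$, the constraint in $V_{\rm all}$ is the size-weighted loss discrepancy of the last paper, applied to groups defined by latent features.

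Several of our tools are classical. Reweighting by Lagrange multipliers is standard in fair learning (Agarwal et al., 2018). The linear case of Lemma 2 is the identity of Brown (1971), and we use the risk identity of Stein (1981). Levit (1980) and Bickel (1981) showed that the minimax risk for a unit-variance normal mean in $[-m,m]$ is $1-(\pi^2+o(1))/m^2$. The cosine profile and tangent correction in Appendix B come from that problem. Proposition 2(i) uses the wide-prior argument of Girshick and Savage (1951), and equation (5) is a form of Mehler's formula. To our knowledge, Theorem 1, the identification of $m\mathcal E$, and the resulting prices are new.

**Limits of the results.** Theorem 2 fixes the dimension, population and target, and takes the worst case over splits. A particular pair of groups may be much cheaper to equalize. For Gaussian populations and group-blind predictors, however, threshold groups alone force the full price (Appendix C.2). Our optimal predictors reach parity partly by increasing some people's errors. They show that the lower bounds are sharp and are not recommendations for practice.

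## 7 Conclusion and Future Work

Loss discrepancy under feature noise cannot be removed for free by changing the predictor. Removing it costs the whole gain from denoising for affine targets, and an unbounded amount for the nonlinear targets in Theorem 2. Natural next questions are sharp constants for non-Gaussian noise, growing dimension, and learning near-optimal predictors from finite samples.

## Appendix A: Theorem 1

In Appendices A–C we change coordinates so that $\Sigma_u=I$, and $\varphi$ denotes the standard normal density.

For the split $\mathbb P[g=1\mid z]=\rho+\theta(z)$ and any integrable $R$,

$$
\mathbb E[R\mid g=1]-\mathbb E[R\mid g=0]=\frac{\mathbb E[\theta R]}{\rho(1-\rho)}. \tag{1}
$$

Every $\theta$ with $\mathbb E\theta=0$ and $|\theta|\le\rho_0$ defines a split. Zero SLD for all splits therefore means that $R$ is constant $P$-a.e. Applied to both losses, this makes the bias and the variance of $h(z+u)$ constant $P$-a.e. If $h$ is affine, constant bias gives the stated form of $f$. The converse was seen in Section 3. It remains to prove the last assertion of the theorem.

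**Step 1: the variance is constant everywhere.** Let the variance equal $c$ on a set of positive measure. Translate so that $0$ belongs to this set and is a density point of it. Then $h\in L^2(\varphi)$, so $F=h*\varphi$ is entire by Cauchy–Schwarz.

The Laplace transform $\int h^2\varphi\,e^{z\cdot x}dx$ is finite on the convex hull of the set, hence near $0$. It agrees with the entire function $(F^2+c)e^{z\cdot z/2}$ on a positive-measure subset of every neighborhood of $0$. The two therefore have the same Taylor series. Summing the even moments by monotone convergence gives $\int h^2\varphi\cosh(z\cdot x)\,dx<\infty$ for all real $z$. Hence

$$
h^2*\varphi=F^2+c\quad\text{on }\mathbb C^d. \tag{2}
$$

For real $z$, $\nabla F(z)=\operatorname{Cov}(h(z+u),u)$, so $|\nabla F|\le\sqrt c$. Thus $(h^2*\varphi)(x)\le K(1+|x|^2)$ on $\mathbb R^d$ for some $K\ge1$.

**Step 2: the growth bound improves itself.** Put $K_n=K(n-1)^d$ and $B_n=1+c+(n-2)(d+c)$. We claim that for all $n\ge2$ and real $x,t$,

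$$
|F(x+it)|^2\le K_n(B_n+|x|^2)\,e^{|t|^2/n}. \tag{3}
$$

For $n=2$, this follows from (2) and $|\varphi(x+it)|=\varphi(x)e^{|t|^2/2}$.

Assume (3) for some $n$. Then $H(\zeta)=\mathbb EF(\zeta+iu)$ is entire, and a Gaussian integral gives

$$
|H(x+it)|^2\le K_{n+1}(B_n+|x|^2)\,e^{|t|^2/(n-1)}.
$$

Let $u'$ be an independent copy of $u$. By the mean value property, $(H*\varphi)(z)=\mathbb EF(z+u'+iu)=F(z)$. Uniqueness of Laplace transforms gives $h=H$ a.e.

In $(h^2*\varphi)(x+it)=\int H(\xi)^2\varphi(x+it-\xi)\,d\xi$, shift the contour to $\mathbb R^d+it'$, where $t'=\frac{n-1}{n+1}t$. This is allowed because $H$ grows at most linearly on horizontal strips. Since

$$
\frac{|t'|^2}{n-1}+\frac{|t-t'|^2}{2}=\frac{|t|^2}{n+1},
$$

the integral is bounded in modulus by $K_{n+1}(B_n+d+|x|^2)e^{|t|^2/(n+1)}$. Together with (2), this proves (3) for $n+1$.

**Step 3: conclusion.** Take $n=2+\lceil|t|^2\rceil$ in (3). Then $F$ has polynomial growth on $\mathbb C^d$, so it is a polynomial. Its gradient is bounded on $\mathbb R^d$, so it is affine. Hence $h=H=F$ a.e. ∎

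## Appendix B: Theorem 2

The statement is invariant under affine changes of coordinates. In the bounded case we now have $A=I$. In the Gaussian case we may take $z\sim\mathcal N(0,\operatorname{diag}(\tau_i^2))$, so that

$$
A=\operatorname{diag}(a_i/s_i),\qquad s_i=\sqrt{1+\tau_i^2},\qquad a_i=\operatorname{artanh}(1/s_i).
$$

Constants may depend on everything except $\varepsilon$.

### B.1 Lower bounds

**Lemma 1.** *Let $w$ be bounded with $\mathbb Ew(z)=1$, and put $M=1+\|w\|_\infty$. There is a split for which every predictor with $\mathrm{SLD}+\mathrm{CLD}\le\varepsilon$ satisfies*

$$
\mathrm{Err}\ge\mathbb E[wR_0]-(1+M/\rho_0)\varepsilon .
$$

*Proof.* For every split,

$$
\big|\mathbb E[R_0\mid g=1]-\mathbb E[R_0\mid g=0]\big|\le\mathrm{SLD}+\mathrm{CLD}/\rho,\qquad \mathbb ER_0\le\mathrm{Err}+\mathrm{CLD}. \tag{4}
$$

By (1), $|\mathbb E[\theta R_0]|\le\varepsilon$. Take $\theta=\rho_0(w-1)/M$ and use $\mathbb E[wR_0]=\mathbb ER_0+(M/\rho_0)\mathbb E[\theta R_0]$. ∎

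For a polynomial $f$ of degree $k$, let $f^\circ(x)=\mathbb Ef(x+iu)$. This is the polynomial with $f^\circ*\varphi=f$. Put $W=(f^\circ)^2-(f^2)^\circ$. Expanding in Hermite polynomials gives

$$
(W*\varphi)(z)=\mathbb E\big(f^\circ(z+u)-f(z)\big)^2=\sum_{|\alpha|\ge1}\frac{(\partial^\alpha f(z))^2}{\alpha!}.
$$

So $W$ equals $|\nabla f_k|^2$ plus terms of lower degree.

**Lemma 2.** *Let $\nu=wP$ with $w$ bounded, and suppose $\nu$ has compact support or Gaussian tails. Suppose the target equals the polynomial $f$ wherever $w\neq0$. With $q=\nu*\varphi$ and $h=h(\cdot,0)$,*

$$
\int R_0\,d\nu=\int Wq+\int\big[(h-f^\circ)^2q-2(h-f^\circ)r\big],\qquad r=\sum_{1\le|\alpha|\le k}\frac{\partial^\alpha(q\,\partial^\alpha f^\circ)}{\alpha!}.
$$

*Proof.* Expand the square of $(h-f^\circ)(x)+(f^\circ(x)-f(z))$. Fubini's theorem applies because $|\nu|\le\|w\|_\infty P$. This gives the identity with $r=(f\nu)*\varphi-f^\circ q$.

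For $f=e^{t\cdot z}$ we have $f^\circ=e^{t\cdot x-|t|^2/2}$, and

$$
((f\nu)*\varphi)(x)=(qf^\circ)(x+t)=\sum_\alpha\frac{\partial^\alpha(q\,\partial^\alpha f^\circ)(x)}{\alpha!}.
$$

Differentiating in $t$ at $0$ gives the formula for polynomials. ∎

The next lemma is proved in Appendix C. *Schwartz convergence* means uniform convergence of every derivative multiplied by every polynomial.

**Lemma 3 (Inside the ellipsoid).** *Let $k\ge1$, and let $\psi\in C_c^\infty(\operatorname{int}\mathcal E)$ be real with $\int\psi^{2k}=1$. There are $\eta>0$, weights $w_\varepsilon$, and real functions $\psi_\varepsilon\to\psi$ in the Schwartz sense, such that*

$$
\mathbb Ew_\varepsilon=1,\qquad\|w_\varepsilon\|_\infty=O(\varepsilon^{-1+\eta}),\qquad((w_\varepsilon P)*\varphi)(x)=m^{-d}\psi_\varepsilon(x/m)^{2k}.
$$

*In the bounded case, $w_\varepsilon$ can be supported in any ball where $p$ is bounded away from zero. No other property of $P$ is then used.*

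With these weights, the error term in Lemma 1 is $O(\varepsilon^\eta)=o(m^{-2})$. It suffices to bound $\int R_0\,d\nu$ from below. Each term of $r$ contains the factor $\psi_\varepsilon^k$, so $r=0$ wherever $q=0$. Completing the square in Lemma 2 gives

$$
\int R_0\,d\nu\ge\int Wq-\int_{q>0}r^2/q .
$$

**Part (a).** Here $W=|\beta|^2$ and $r=\beta\cdot\nabla q$. The bound is

$$
|\beta|^2-\frac{4}{m^2}\Big(\int(\beta\cdot\nabla\psi)^2+o(1)\Big).
$$

Let $b=(\beta^\top A\beta)^{-1/2}$. Write $X=t\beta+X'$ with $\beta^\top AX'=0$, so that $X^\top AX=t^2/b^2+X'^\top AX'$. Take $\psi$ proportional to $\psi_1(t)\psi_2(X')$. Choose $\psi_1\in C_c^\infty(-b,b)$ close to $\cos(\pi t/2b)$ in $H^1$, and give $\psi_2$ sufficiently small support. Then $4\int(\beta\cdot\nabla\psi)^2$ is arbitrarily close to $\pi^2/b^2=\pi^2\beta^\top A\beta$.

**Part (b).** Substituting $x=mX$ gives

$$
\int Wq=m^{2k-2}\Big(\int|\nabla f_k|^2\psi^{2k}+o(1)\Big).
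$$

The term of $r$ with index $\alpha$ is $m^{k-2|\alpha|-d}\psi_\varepsilon(X)^k$ times a function of $X$ that stays bounded in $L^2$. Hence $\int r^2/q=O(m^{2k-4})$. Now concentrate $\psi$ near a maximizer of $|\nabla f_k|^2$ on $\mathcal E$.

**Part (c).** Apply Lemma 3 in each ball, with $k=1$ and the same $\psi$. This gives signed populations $\nu_1,\nu_2$ with $q_j=\nu_j*\varphi$. For $0<\delta<1$, Lemma 2 gives

$$
\int R_0\,d\nu_j\ge(1-\delta)\int(h-F_j)^2q_j-O(\delta^{-1}m^{-2}).
$$

Use $(h-F_1)^2+(h-F_2)^2\ge(F_1-F_2)^2/2$. For $\nu=(\nu_1+\nu_2)/2$ we obtain

$$
\begin{aligned}
\int R_0\,d\nu&\ge\frac{1-\delta}4\int(F_1-F_2)^2\min(q_1,q_2)-o(1)\\
&=\frac{(1-\delta)m^2}4\Big(\int((\beta_1-\beta_2)\cdot X)^2\psi^2+o(1)\Big).
\end{aligned}
$$

Concentrate $\psi$ near the unit vector in the direction $\beta_1-\beta_2$, and let $\delta\to0$.

### B.2 Upper bounds

Call a family of smooth functions $S_\varepsilon$ *tame* if $|\partial^\alpha S_\varepsilon(X)|\le C_\alpha(1+|X|)^B$ for all $\alpha$, with $B$ and $C_\alpha$ independent of $\varepsilon$. The next lemma is also proved in Appendix C.

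**Lemma 4 (Outside the ellipsoid).** *Let $S_\varepsilon$ be tame and vanish on a fixed neighborhood of $\mathcal E$. There are $\eta>0$ and functions $\tilde S_\varepsilon$ with*

$$
\|\tilde S_\varepsilon-S_\varepsilon\|_\infty\to0,\qquad\mathbb E\big|\mathbb E[\tilde S_\varepsilon(x/m)\mid z]\big|=O(\varepsilon^{1+\eta}).
$$

**Lemma 5 (Equalization).** *Suppose group-blind predictors $h_\varepsilon$ have $R(z)=c+m^j\,\mathbb E[Z_\varepsilon(x/m)\mid z]$. Here $c$ and $j$ are fixed, and $Z_\varepsilon$ is tame and converges locally uniformly to $Z$. Then*

$$
V_{\rm all}(\varepsilon)\le c+m^j\big(\max_{\mathcal E}Z+o(1)\big).
$$

*Proof.* Fix $K>\max_{\mathcal E}Z$. Choose a compactly supported smooth cutoff $0\le\chi\le1$, equal to $1$ near $\mathcal E$, with $Z<K$ on its support. Apply Lemma 4 to $S=(1-\chi)(Z_\varepsilon-K)$, and put $\Delta=\|\tilde S-S\|_\infty$. For small $\varepsilon$, the function

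$$
v(x)=m^j\big[\chi\,(K-Z_\varepsilon)+\tilde S-S+\Delta\big](x/m)
$$

is bounded and nonnegative. Consider the predictor $h_\varepsilon(x)+\sqrt{v(x)}\operatorname{sign}(\sin nx_1)$. As $n\to\infty$, the cross term in its conditional loss tends to zero for each $z$, by the Riemann–Lebesgue lemma. By dominated convergence, its conditional loss converges in $L^1(P)$ to

$$
R+v*\varphi=c+m^j(K+\Delta)+m^j\,\mathbb E[\tilde S(x/m)\mid z].
$$

For large $n$, this loss is within $o(\varepsilon)$ of the constant $c+m^j(K+\Delta)$ in $L^1(P)$. By (1), every split has SLD $o(\varepsilon)$. Let $K$ decrease to $\max_{\mathcal E}Z$. ∎

**Part (a).** With $b$ as above, put $\xi=b^2A\beta$. Then $\xi\cdot\beta=1$ and $|\xi\cdot X|\le b$ on $\mathcal E$. Fix $0<\kappa<\pi/b$, and let $\Gamma\in C_c^\infty(\mathbb R)$ equal $-\kappa\tan(\kappa t/2)$ on $[-b,b]$. For

$$
h_\varepsilon(x)=f(x)+m^{-1}\Gamma(\xi\cdot x/m),
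$$

Gaussian integration by parts gives $R=|\beta|^2+m^{-2}\,\mathbb E[(2\Gamma'+\Gamma^2)(\xi\cdot x/m)\mid z]$. On $[-b,b]$ we have $2\Gamma'+\Gamma^2=-\kappa^2$. Apply Lemma 5 and let $\kappa\to\pi/b$.

**Part (b).** Apply Lemma 5 to $h=f^\circ$, with $Z_\varepsilon(X)=m^{2-2k}W(mX)\to|\nabla f_k(X)|^2$.

**Part (c).** For $f=\max(F_1,F_2)$, take $h=(F_1+F_2)/2$. Its conditional loss is a constant plus $\mathbb E[(F_1-F_2)^2(x)\mid z]/4$. Apply Lemma 5 with $j=2$ and $Z(X)=((\beta_1-\beta_2)\cdot X)^2/4$. ∎

## Appendix C: Lemmas 3 and 4

### C.1 Localization of Hermite expansions

Take any positive $a_i,s_i$ with $A=\operatorname{diag}(a_i/s_i)$, and let $U(X)=X^\top AX$. Let $\mathsf h_j$ be the orthonormal Hermite functions. Each is a polynomial of degree $j$ times $e^{-t^2/2}$, and $-\mathsf h_j''+t^2\mathsf h_j=(2j+1)\mathsf h_j$. For $n\in\mathbb N^d$, put

$$
e_n(x)=\prod_is_i^{-1/4}\mathsf h_{n_i}(x_i/\sqrt{s_i}),\qquad\hat e_n(X)=m^{d/2}e_n(mX),\qquad\lambda_n=\sum_ia_i(2n_i+1).
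$$

With $D=\sum_ia_is_i\partial_i^2$, we have $(U-\lambda_n/m^2)\hat e_n=m^{-4}D\hat e_n$. By the Hermite recurrences, every Schwartz seminorm of $\hat e_n$ is bounded by a polynomial in $m$ and $\lambda_n$. For fixed $c>0$, define

$$
\Pi S=\sum_{\lambda_n\le cm^2}\langle S,\hat e_n\rangle\hat e_n .
$$

**Lemma 6.** *As $m\to\infty$:*

*(i) If $\psi\in C_c^\infty(\{U<c\})$, then $\Pi\psi\to\psi$ in the Schwartz sense.*

*(ii) If $S_\varepsilon$ is tame and supported in $\{U\ge c'\}$ with $c'>c$, then $\|\Pi S_\varepsilon\|_\infty\to0$.*

*Proof.* Put $E=\lambda_n/m^2$ and $\mathcal TS=D(S/(U-E))$. If $U\ne E$ on the support of $S$, integration by parts gives

$$
\langle S,\hat e_n\rangle=m^{-4j}\langle\mathcal T^jS,\hat e_n\rangle\quad\text{for every }j.
$$

In (i), for $E>c$ we have $E-U\ge c_0E$ on the support, with $c_0>0$. So $\|\mathcal T^j\psi\|_2\le C_jE^{-j}$, and $|\langle\psi,\hat e_n\rangle|\le C_j(m^2\lambda_n)^{-j}$. Sum over the omitted indices with $j$ large.

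In (ii), for $E\le c$ we have $U-E\ge c_0(1+|X|^2)$ on the support. Each application of $\mathcal T$ lowers the growth exponent $B$ by $2$, so $\|\mathcal T^jS_\varepsilon\|_2\le C_j$ for large $j$. Each of the $O(m^{2d})$ retained coefficients is therefore $O(m^{-4j})$. ∎

For Lemma 4, choose $1<c<c'$ such that $S_\varepsilon$ vanishes on $\{U<c'\}$. Set $\tilde S=S_\varepsilon-\Pi S_\varepsilon$ and $T(x)=\tilde S(x/m)$. Lemma 6(ii) gives $\|\tilde S-S_\varepsilon\|_\infty\to0$. Moreover $\langle T,e_n\rangle=0$ whenever $\lambda_n\le cm^2$. It remains to show that $\mathbb E|(T*\varphi)(z)|\le\varepsilon^{c-o(1)}$.

For Lemma 3, choose $c<1$ with $\operatorname{supp}\psi\subset\{U<c\}$. Let $\tilde\psi=\Pi\psi$, formed with the parameters $(2ka_i,2ks_i)$. These give the same $U$, so $\tilde\psi\to\psi$ in the Schwartz sense. We have

$$
\tilde\psi(x/m)=Q(x)\exp\Big(-\sum_i\frac{x_i^2}{4ks_i}\Big),
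$$

where every monomial $x^n$ of the polynomial $Q$ satisfies $a\cdot n\le cm^2/(4k)$. We may ignore the condition $\mathbb Ew_\varepsilon=1$, since it is restored by a normalizing factor that tends to $1$.

### C.2 Gaussian populations

Use the $a_i,s_i$ of Appendix B. Define $e_n'$ like $e_n$, with $\tau_i^2/s_i$ in place of $s_i$. For a constant $c_1>0$,

$$
(p\,e_n')*\varphi=c_1e^{-a\cdot n}e_n . \tag{5}
$$

It suffices to check this for $d=1$. The Hermite functions have generating function $G(v,t)=\exp(-v^2/2+2tv-t^2)$, up to normalization of each term. Put $t'=te^{-a}=t\sqrt{(s-1)/(s+1)}$. Then

$$
e^{-z^2/2\tau^2}\,G(z\sqrt s/\tau,\,t)=\exp\Big(-\frac{(z-2\sqrt s\,t')^2}{2(s-1)}+t'^2\Big).
$$

Convolution with $\varphi$ replaces the variance $s-1$ by $s$, giving $\sqrt{(s-1)/s}\;G(x/\sqrt s,t')$. Comparing powers of $t$ proves (5).

*Proof of Lemma 3.* Take $\psi_\varepsilon=\tilde\psi$. Then $q(x)=m^{-d}\tilde\psi(x/m)^{2k}$ lies in the span of the $e_n$ with $a\cdot n\le cm^2/2=cL$. Also $\|q\|_2=O(1)$. By (5), the weight

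$$
w=c_1^{-1}\sum_{a\cdot n\le cL}e^{a\cdot n}\langle q,e_n\rangle e_n'
$$

satisfies $(wP)*\varphi=q$ and $\|w\|_\infty\le\varepsilon^{-c}L^{O(1)}$. Since $c<1$, the lemma follows. ∎

*Proof of Lemma 4.* The function $p\,(T*\varphi)$ is in $L^2$. By (5), its coefficient on $e_n'$ is $c_1e^{-a\cdot n}\langle T,e_n\rangle$. Both $|\langle T,e_n\rangle|$ and $\|e_n'\|_1$ are polynomially bounded in $m$ and $\lambda_n$. Hence

$$
\mathbb E|(T*\varphi)(z)|\le C\sum_{\lambda_n>2cL}(m\lambda_n)^Ce^{-\lambda_n/2}\le\varepsilon^{c-o(1)} .\qquad∎
$$

**Threshold groups.** The weight $w$ above also satisfies $\|\partial_1\cdots\partial_dw\|_1\le\varepsilon^{-c}L^{O(1)}$. With coordinatewise inequalities,

$$
\operatorname{Cov}(w,R)=\int\partial_1\cdots\partial_dw(t)\,\operatorname{Cov}(\mathbf 1\{z\ge t\},R)\,dt .
$$

This can replace Lemma 1. The Gaussian lower bounds thus hold for every group-blind predictor with $|\operatorname{Cov}(\mathbf 1\{z\ge t\},R)|\le\varepsilon$ for all $t$, in these coordinates.

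### C.3 Bounded populations

Use $a_i=s_i=1$ and put $N=cm^2/2$. The choice of $m$ gives $N^{N/2}=\varepsilon^{-c+o(1)}$.

*Proof of Lemma 4.* In $L^2(\varphi)$, the function $T$ has bounded norm and is orthogonal to all polynomials of degree at most $N-d$. The value $(T*\varphi)(z)$ is its inner product with $e^{z\cdot x-|z|^2/2}$. The degree-$j$ Hermite component of the latter has squared norm $|z|^{2j}/j!$. So, uniformly on the support of $P$,

$$
|(T*\varphi)(z)|\le C\Big(\sum_{j>N-d}\frac{|z|^{2j}}{j!}\Big)^{1/2}\le\varepsilon^{c-o(1)}.\qquad∎
$$

*Proof of Lemma 3.* We may center the ball at $0$, since a fixed translation of $\nu$ shifts $\psi_\varepsilon$ by $O(1/m)$.

*Coefficients of $Q$.* We have $\deg Q\le N/(2k)$, and we claim that

$$
\sum_n|Q_n|\,t^{|n|}\le(Ct/\sqrt N)^{N/(2k)}\qquad\text{for }t\ge\sqrt N. \tag{6}
$$

For the classical Hermite polynomial of degree $j$, the corresponding sum is $\mathbb E(2t+\sqrt2\,\xi)^j\le(2t+\sqrt{2j})^j$, where $\xi\sim\mathcal N(0,1)$. For a normalized product of total degree $j\le N$, it is therefore at most $(Ct)^j/\sqrt{j!}$, which increases with $j$. The polynomial $Q$ combines polynomially many such products with polynomially bounded coefficients. This proves (6).

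*Construction.* Choose $\eta\in(0,1)$ with $c(1+2\eta)<1$, and put $\delta=N^{-1-\eta}$. Define

$$
\sigma(x)_i=\frac{\sinh\delta x_i}{\delta},\qquad b(x)=\prod_i\frac{\sinh\delta x_i}{\delta x_i},\qquad\psi_\varepsilon(x/m)=b(x)\,Q(\sigma(x))\,e^{-|x|^2/4k}.
$$

Each $\sigma_i$ is the Laplace transform of two point masses at distance $\delta$ from $0$, with total variation $1/\delta$. The function $b$ is the Laplace transform of the uniform distribution on $[-\delta,\delta]^d$. Hence

$$
b(x)^{2k}Q(\sigma(x))^{2k}=\int e^{z\cdot x}\mu(z)\,dz
$$

for a function $\mu$ supported in $|z|=O(N\delta)=o(1)$. By (6),

$$
\|\mu\|_\infty\le\delta^{-d}\big(C/(\delta\sqrt N)\big)^N=\varepsilon^{-c(1+2\eta)+o(1)}.
$$

The weight $w=m^{-d}(2\pi)^{d/2}e^{|z|^2/2}\mu/p$ is therefore supported in the ball and has the required size. It satisfies $(wP)*\varphi=m^{-d}\psi_\varepsilon(\cdot/m)^{2k}$.

*Convergence.* With $\Phi(X)=\sigma(mX)/m$, we have

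$$
\psi_\varepsilon(X)=b(mX)\exp\Big(\frac{m^2(\Phi\cdot\Phi-X\cdot X)}{4k}\Big)\,\tilde\psi(\Phi(X)).
$$

On the complex polydisc $|X_i|\le2N^{\eta/4}$, Taylor expansion gives

$$
\Phi-X=O(N^{-1-5\eta/4}),\qquad m^2(\Phi\cdot\Phi-X\cdot X)=O(N^{-\eta}),\qquad b(mX)\to1.
$$

Cauchy's estimates give the same bounds for all derivatives on the real cube $|X|_\infty\le N^{\eta/4}$. So every Schwartz seminorm of $\psi_\varepsilon-\psi$, restricted to this cube, tends to zero.

Outside the cube, $|x|\gtrsim N^{1/2+\eta/4}$, so $N\log|x|=o(|x|^2)$. Apply (6) with $t=C|x|e^{\delta|x|}$. On the unit complex polydisc around $x$, the function $\psi_\varepsilon(\cdot/m)$ is then bounded by

$$
(C|x|)^Ne^{C|x|}e^{-|x|^2/4k}\le e^{-|x|^2/8k}.
$$

Cauchy's estimates show that the seminorms tend to zero there as well. ∎

## Appendix D: Propositions 1–3

**Proof of Proposition 1.** Let $c=\delta/5$, $t=2c/\tau^2$ and $\nu=P_1+t(P_1-P_0)$. Write $\varphi_j=P_j*\varphi$. Since $\varphi_0/\varphi_1\le1+\tau^2/2$, the density $q=\nu*\varphi$ is at least $(1-c)\varphi_1$. Also $\int z^2d\nu=2c+2\tau^2$, and

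$$
(z\nu)*\varphi=x\Big[\frac{2\tau^2(1+t)}{1+2\tau^2}\varphi_1-\frac{\tau^2t}{1+\tau^2}\varphi_0\Big].
$$

After division by $\varphi_1$, this is $O(|x|)$ and tends pointwise to $2cx$. Completing the square in $h(\cdot,0)$ gives

$$
\int R_0\,d\nu\ge\int z^2d\nu-\int\frac{((z\nu)*\varphi)^2}{q}\ge2c-\frac{4c^2}{1-c}-o(1).
$$

By (4), the left side is at most $\mathrm{Err}+O(\tau^2)+2c(1-\delta)$. Thus $\mathrm{Err}\ge2c\delta-5c^2-o(1)=\delta^2/5-o(1)$. ∎

**Proof of Proposition 2.** The plug-in gives the upper bound. In case (i), set $u_1=0$ and $u_2=u$.

In both cases there are bounded weights $w$ such that $(wP)*\operatorname{law}(u_1)$ has density $\omega^2$, with $\|\omega\|_2=1$ and $\|\nabla\omega\|_2$ arbitrarily small. In case (i), dilate a smooth bump. In case (ii), use Lemma 3 with $k=1$ and noise $u_1$. Fix such a $w$. Lemma 1 does not use Gaussianity, so $\liminf_{\varepsilon\to0}V\ge\inf_h\mathbb E[wR_0]$.

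Write $h(x,0)=f(x)+\gamma(x)$, and let $\Sigma_1$ be the covariance of $u_1$. Put $\Omega=\omega(x-u_2)$ and $q=\mathbb E\Omega^2$. Gaussian integration by parts gives

$$
\mathbb E[wR_0]-\beta^\top\Sigma_u\beta=\int\big[\gamma^2q+2\gamma(B_1+B_2)\big]\ge-2\int_{q>0}\frac{B_1^2+B_2^2}{q},
$$

where $B_1=-2\,\mathbb E[\Omega\,\beta^\top\Sigma_1\nabla\Omega]$ and $B_2=\mathbb E[(\beta\cdot u_2)\Omega^2]$.

Let $u_2'$ be an independent copy of $u_2$, and put $\Omega'=\omega(x-u_2')$. Since $\mathbb Eu_2=0$, we have $B_2=\mathbb E[(\beta\cdot u_2)(\Omega-\Omega')(\Omega+\Omega')]$. By Cauchy–Schwarz,

$$
\int\frac{B_1^2+B_2^2}{q}\le4|\Sigma_1\beta|^2\|\nabla\omega\|_2^2+4\,\mathbb E\Big[(\beta\cdot u_2)^2\min\big(4,\,|u_2-u_2'|^2\|\nabla\omega\|_2^2\big)\Big].
$$

By dominated convergence, this tends to zero with $\|\nabla\omega\|_2$. ∎

**Proof of Proposition 3.** *Lower bound.* Let $\omega^2=\rho_0/(20\varepsilon)$ and $f(z)=\sin(\omega z_1)/\omega$. Put $\theta_0=\cos2\omega z_1-\mathbb E\cos2\omega z_1$, and use the split $\theta=\rho_0\theta_0/2$. By (1) and (4), $|\mathbb E[\theta_0R_0]|\le1/(10\omega^2)$.

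Given $x$, the variable $z_1$ is Gaussian with a fixed variance $v>0$. With $\kappa=e^{-v\omega^2/2}$, this gives

$$
|\mathbb E[\theta_0\mid x]|\le2\kappa,\qquad|\mathbb E[\theta_0f\mid x]|\le2\kappa/\omega .
$$

For large $\omega$ we also have $|\mathbb E[\theta_0f^2]|=\operatorname{Var}(\cos2\omega z_1)/(2\omega^2)\ge1/(5\omega^2)$. Expanding $R_0$, with $h=h(x,0)$, gives

$$
\frac1{10\omega^2}\le2\kappa\,\mathbb Eh^2+\frac{4\kappa}\omega\mathbb E|h|\le4\kappa\,\mathbb Eh^2+\frac{2\kappa}{\omega^2}.
$$

Since $\mathrm{Err}\ge\frac12\mathbb Eh^2-\omega^{-2}-\varepsilon$, we obtain

$$
\mathrm{Err}\ge c\,\varepsilon\,e^{\rho_0v/(40\varepsilon)}-C\varepsilon,
$$

where $c$ and $C$ depend only on $\rho$. With $n$ averaged measurements, $v\asymp1/n$, which gives the replication bound in Section 5.

*Upper bound.* We may take $\Sigma_u=I$, which changes the Lipschitz constant by a fixed factor. Let $\chi$ be an even smooth cutoff, equal to $1$ on the unit ball and supported in the ball of radius $2$. For $\omega\ge1$, the Fourier multiplier $\mathcal D_\omega$ with symbol $\chi(\xi/\omega)e^{|\xi|^2/2}$ has a kernel of $L^1$ norm $e^{O(\omega^2)}$.

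Thus $h=\mathcal D_\omega f$ is $e^{O(\omega^2)}$-Lipschitz, and $F=h*\varphi$ satisfies $\|F-f\|_\infty=O(1/\omega)$. The variance function $h^2*\varphi-F^2$ is bounded by $e^{O(\omega^2)}$ and has spectrum in the ball of radius $4\omega$. It therefore equals $W*\varphi$, where $W=\mathcal D_{5\omega}(h^2*\varphi-F^2)$ satisfies $\|W\|_\infty\le e^{O(\omega^2)}$.

As in Lemma 5, add to $h$ an oscillating term of squared amplitude $\|W\|_\infty-W$. The conditional loss becomes arbitrarily close in $L^1(P)$ to $\|W\|_\infty+(F-f)^2$. Taking $\omega=C/\sqrt\varepsilon$ gives $\mathrm{SLD}\le\varepsilon$ for every split, with error at most $e^{O(1/\varepsilon)}$. ∎
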